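# A Tight Square-Root Barrier for Learning Closed-Loop Edge Super-Resolution Schedulers with Correlated Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Rosevin assigns bitrates and super-resolution cores to $N$ user groups that share $C$ cores. It states $O(\sqrt T)$ approximation regret against the best predetermined sequence of decisions. Because quality of experience (QoE) penalizes changes in realized quality, a scheduler that reacts to the last chunk can do much better than any such sequence. We determine how closely a learner can approach the best reactive scheduler when outcomes are i.i.d. over time, may be arbitrarily correlated across groups, and cores are released after each slot. Let $K=\min\{N,C\}$. For $R\ge4$ base bitrates, large $K$ and $T\ge K$, every learner has worst-case regret $\Omega(\sqrt K\min\{T,R^{cK}\})$, where $c>0$ is a constant. Conversely, one learner, with unrestricted computation, has regret at most $21\sqrt K\,T+\mathrm{poly}(N,R,C)$. A loss of order $\sqrt K$ per slot is thus reachable after polynomially many slots, while improving it by a large enough constant factor takes exponentially many.

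## I. Introduction

Edge super-resolution (SR) trades computation for bandwidth. Rosevin [1] treats the resulting choice of bitrates and CPU cores as a combinatorial bandit, with a shared capacity and a penalty on quality changes between consecutive chunks. Assuming that quality and latency are i.i.d. over chunks, its Theorem 1 states regret $O(NRC\sqrt T)$ against an $\epsilon$-fraction of an optimum.

That optimum is a maximum over decision sequences, taken outside the expectation, so as written it is *open-loop*. Yet a scheduler sees the quality of one chunk before it configures the next, and can use it to reduce the penalty. The natural strengthening of [1] is to compete with the best *closed-loop* scheduler, with $\epsilon$ as close to one as possible. Finding the limit of this strengthening poses two **key challenges**:

- *The objective is additive.* Each term concerns one group, and the groups interact only through a core count. A lower bound must make high-order correlations valuable using these ingredients alone.
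- *The correlations are arbitrary.* Groups may share links and content through unobserved variables. An upper bound can neither estimate their joint law nor rely on concentration of the total demand.

We make the following **technical contributions**, in the model of Section III.

First, we prove that for $R\ge4$ and large $K$, every learner loses $\Omega(\sqrt K)$ per slot for $R^{\Omega(K)}$ slots on some instance (Theorem 1). Hence no closed-loop regret bound $\mathrm{poly}(N,R,C)\,T^{1-a}$ with $a>0$ exists. The instance hides a sparse linear code behind one vector of bitrates, and uses the capacity constraint to check its parity equations.

Second, we match the loss per slot on every instance, after polynomially many slots of training (Theorem 2). This guarantee is statistical: the learner is not computationally efficient.

Third, we locate the best factor $\epsilon$. If $R\ge4$, $C\ge N$, and the optimal QoE per chunk is at least a small positive constant, the best closed-loop factor compatible with regret $\mathrm{poly}(N,R,C)\sqrt T$ is $1-\Theta(1/\sqrt N)$ (Corollary 1).

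These results limit how far the guarantee of [1] can be strengthened. They do not contradict its open-loop statement. They are worst-case and asymptotic, and we have not optimized the constants.

## II. Related Work

**Bandits with dependent arms.** Without the smoothness penalty, our problem is an additive semi-bandit. It then has regret $\tilde O(\sqrt T)$ with a polynomial coefficient under arbitrary correlations [2]. Simchowitz et al. [3] and Chen et al. [4] prove lower bounds exponential in the action size for *nonlinear* one-round rewards, by planting a dependence that is visible only on one set of arms. We borrow that idea. Here the reward is additive, and the planted dependence matters only through later decisions. We also determine the size of the gap that it can hide.

**Weakly coupled Markov decision processes.** For $N$ arms with independent transitions, Zhang et al. [5] obtain a gap of $O(1/\sqrt N)$ per arm under a mixing assumption. Wu et al. [6] attain this gap with polynomially many samples. Smaller gaps are known under further structure [6], [7]. Brown and Zhang [8] allow dependence through an observed finite-state signal in a known model. Wan et al. [9] allow unobserved exogenous inputs, with regret proportional to an effective dimension that can be exponential here.

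Our per-group dynamics are more special than those of [5]–[8], but the dependence is unknown and unrestricted. To our knowledge, neither a polynomial-sample guarantee nor an exponential barrier at the square-root gap was known under such dependence.

**Tools.** We use Gallager's codes [10] and the standard link between dual distance and limited independence [11]. Summing unilateral deviations comes from price-of-anarchy analysis [12], and the logarithmic barrier from interior-point methods [13]. Our improvement step adapts policy search by dynamic programming [14] and the scenario sampling of [15].

## III. Problem Model

We consider the case of [1] in which the cache is fixed, each group receives one chunk per slot, and cores are released when the slot ends. The lower bound therefore also applies to the more general model. The upper bound is proved only for this case.

**Configurations.** A group receives either direct delivery, denoted $0$, or SR from one of $R$ base bitrates using $s\in[C]$ cores. Let $\mathcal M=\{0\}\cup([R]\times[C])$ and $M=|\mathcal M|$. Write $s(m)$ for the cores used by $m$, with $s(0)=0$. The feasible actions are
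$$\mathcal A=\Big\{a\in\mathcal M^N:\ \sum_i s(a_i)\le C\Big\}.$$
Throughout, $K=\min\{N,C\}$.

**Outcomes.** A *scenario* is a table that assigns a quality and a latency in $[0,1]$ to every pair $(i,m)$. Scenarios $\omega_1,\omega_2,\ldots$ are i.i.d. from an unknown law $P$. As in Theorem 1 of [1], no independence or monotonicity is assumed within a table.

In slot $t$, the learner chooses $a_t\in\mathcal A$ and then observes the entries $(q_{t,i},l_{t,i})$ of $\omega_t$ at $(i,a_{t,i})$. Group $i$ earns
$$\alpha q_{t,i}-\beta l_{t,i}-\gamma|q_{t,i}-q_{t-1,i}|,\qquad q_{0,i}=0.\tag{1}$$
The weights are fixed, positive, and scaled so that $\alpha+\beta+2\gamma\le1$. Changing one group's configuration in one slot therefore changes its total QoE by at most $1$.

**Benchmark.** A *plan* chooses a feasible $a_t$ as a function of $\omega_1,\ldots,\omega_{t-1}$ and independent randomness. A *policy* is a plan of the form $a_t=\pi_t(q_{t-1})$. Let $\mathrm{OPT}$ be the largest expected total QoE of a plan over $T$ slots. By backward induction a policy attains it, so the benchmark knows $P$ but needs no extra feedback. If the learner's expected total is $\mathrm{ALG}$, then
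$$\mathrm{Regret}=\mathrm{OPT}-\mathrm{ALG}.$$

## IV. Design Logic and Lower Bound

In our instance, each bitrate carries a guess and a bit. The smoothness penalty occasionally asks the groups to adopt a random word as their bits. If the bits violate certain equations, the next demand for cores fluctuates around the capacity. With the right guesses, the requested word always extends to a solution, and the fluctuation disappears.

Assume $R\ge4$ and that $K$ is large. Put $s_0=\lceil C/K\rceil$, so that $\lfloor K/2\rfloor\le\lfloor C/s_0\rfloor\le K$. Write
$$\lfloor C/s_0\rfloor=9n+j,\qquad 6\mid n,\quad 0\le j<54.\tag{2}$$
Then $n=\Theta(K)$. Let $\rho=\lfloor R/2\rfloor\ge\max\{2,R^{1/3}\}$.

### A. The Hidden Code

We use the following result of Gallager [10, Ch. 2]. There is $\delta\in(0,1)$ such that, for every large $n$ divisible by $6$, some binary $n\times n/2$ matrix has three ones per row, six ones per column, and no nonempty set of fewer than $\delta n$ rows summing to zero modulo $2$.

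Let $d=\lfloor\delta n/2\rfloor$. The space of linear dependencies among the rows has dimension at least $n/2$. Deleting a row lowers this dimension by at most one, so we can delete rows until it equals $d$. Call the resulting matrix $G$ and its number of rows $n'$. The code $\Gamma=\{Gy\bmod 2\}\subseteq\{0,1\}^{n'}$ has $2^{n'-d}$ words.

For $g,\kappa\in[\rho]^{n'}$, say that $g$ *hits* $\kappa$ if the rows indexed by $\{v:g_v=\kappa_v\}$ are linearly dependent.

**Lemma 1.** *(a) A fixed $g$ hits a uniformly random $\kappa$ with probability at most $\rho^{-d}$. (b) For an absolute constant $\delta'>0$, a uniform word in $\{0,1\}^{n'}$ has Hamming distance at least $\delta'n$ from $\Gamma$ with probability at least $1/2$.*

*Proof.* There are fewer than $2^d$ nonzero dependencies, and each involves at least $2d$ rows. A union bound gives $2^d\rho^{-2d}\le\rho^{-d}$, proving (a).

For (b), choose $\delta'<1/2$ with binary entropy at most $\delta/4$. The balls of radius $\delta'n$ around codewords cover a fraction at most $2^{-d+\delta n/4}\le1/2$ of all words. □

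### B. Testing the Code with a Single Count

Introduce $6n$ binary variables: $x_v,w_{v1},\ldots,w_{v4}$ for each row $v$ of $G$, a variable $y_u$ for each column $u$, and unused padding variables. If row $v$ has its ones in columns $u_1,u_2,u_3$, impose the integer equations
$$x_v+y_{u_1}+y_{u_2}+y_{u_3}=w_{v1}+w_{v2}+w_{v3}+w_{v4},\qquad w_{v1}=w_{v2},\qquad w_{v3}=w_{v4}.\tag{3}$$

For an assignment $b$, let $x(b)$ be its $x$-part and $\mathrm{viol}(b)$ its number of violated equations. Given $x$ and $y$, the three equations of row $v$ can be satisfied exactly when $x_v=(Gy)_v\bmod2$. Hence every codeword extends to a solution, and
$$\mathrm{viol}(b)\ge\mathrm{dist}(x(b),\Gamma).\tag{4}$$

Each long equation shares variables with at most $15$ other long equations. Greedy coloring splits the long equations into $16$ classes, each consisting of variable-disjoint equations. The short equations form a 17th such class.

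A *test* picks a class uniformly and flags variables using independent fair coins:

- For each equation in the class, toss $\sigma\in\{0,1\}$. Flag the left-side variables equal to $\sigma$ and the right-side variables different from $\sigma$.
- The remaining variables are even in number. Pair them in a fixed way, and flag one random member of each pair.

**Lemma 2.** *Each flag depends only on the test's randomness and that variable's value, and has probability $1/2$. The number $Z$ of flags equals $3n$ if $b$ solves (3). For every $b$,*
$$\mathbb E(Z-3n)^+\ge\sqrt{\mathrm{viol}(b)}/60.$$

*Proof.* The first claim is immediate. Consider an equation with $k$ variables per side, whose left side exceeds its right side by $e$. It produces $k+e$ flags if $\sigma=1$, and $k-e$ otherwise. Given the class, $S=Z-3n$ is therefore a sum of integer residuals with independent fair signs. It vanishes for a solution.

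Suppose that the class contains $v$ violated equations. Then $\mathbb ES^2\ge v$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Symmetry and Hölder's inequality give $\mathbb ES^+=\frac12\mathbb E|S|\ge\sqrt v/(2\sqrt3)$. Average over the 17 classes, using subadditivity of the square root and $34\sqrt3<60$. □

### C. The Streaming Instance

**Groups and cores.** Assign one *coded* group to each of the $6n$ variables. Take $j$ further *filler* groups, and call the remaining groups *idle*. This is possible because $6n+j\le K\le N$.

A non-idle group is *starved* if it has fewer than $s_0$ cores, and *boosted* if it has at least $2s_0$. By (2), every feasible action satisfies
$$\#\text{boosted}\le3n+\#\text{starved}.\tag{5}$$
Conversely, any set of at most $3n$ coded groups can be boosted with no group starved.

**Bitrates.** Fix a surjection $[R]\to[\rho]\times\{0,1\}$. It gives each SR configuration a *guess* and a *bit*. Configuration $0$ has guess $1$ and bit $0$.

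**Quality.** A chunk has a *level* $L\in\{0,\ldots,6\}$ and quality $q=\frac12+\tau L$, where $\tau=\alpha\beta/25$. Odd levels are *requests* concerning the group's next configuration:

- level $1$ requests bit $0$;
- level $3$ requests bit $1$;
- level $5$ requests a boost.

Filler and idle groups always have level $0$. For coded groups, each slot has one of five equally likely modes, common to all of them.

- *Echo-$k$, for $k\in\{1,3,5\}$.* A group whose current configuration would meet request $k$ gets level $k$. Any other group gets $k\pm1$, with a fair sign.
- *Test.* Apply a test to the current bits. Flagged groups get level $5$, and the others get $0$.
- *Draw.* Sample a binary table $X(v,g)$ with $v\in[n']$ and $g\in[\rho]$. Group $x_v$, if its guess is $g$, gets level $1+2X(v,g)$. The other groups get $0$.

Under the *null law* $P_0$, the entries of $X$ are independent fair bits. Under the *planted law* $P_\kappa$, the word $(X(v,\kappa_v))_v$ is uniform in $\Gamma$, and the other entries are independent fair bits. A group's level depends only on the slot's randomness and its own configuration, as Section III requires.

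**Latency.** In the Test and Draw modes, the marginal law of a group's level depends neither on its configuration nor on which of these laws is in force. For Draw, this holds because $G$ has no zero row.

In mode Echo-$k$, the expected distance of the level from an integer $k'$ is $|k-k'|$, with one exception: it is $1$ if $k'=k$ and the configuration fails request $k$. Hence there are functions $\phi_i:\{0,\ldots,6\}\to[0,6]$, the same under all the laws, such that a coded group using configuration $m$ satisfies
$$\mathbb E|L-k'|=\phi_i(k')+\tfrac15\mathbf 1\{k'\text{ is a request that }m\text{ fails}\}.\tag{6}$$
Set $\phi_i=0$ for the other groups. Define the latency by
$$l=\frac{\tau}{\beta}\Big(\alpha L+\gamma\big(6-\phi_i(L)\big)+\frac\gamma5\mathbf 1\{\text{starved}\}\Big).\tag{7}$$
Both $q$ and $l$ lie in $[0,1]$. After the first slot, every chunk earns at least $\alpha/2-12.2\,\tau\gamma\ge\alpha/4$.

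### D. Regret Analysis

Let $D_t$ be the number of *defects* in slot $t$: the requests from slot $t-1$ that are not met, plus the starved groups.

**Lemma 3.** *Under every $P_\kappa$, every learner satisfies*
$$\mathrm{Regret}\ge\tau\gamma\Big(\frac15\,\mathbb E\sum_{t\le T}D_t-36n\Big).$$

*Proof.* Put $L_{0,i}=0$, and substitute (6) and (7) into (1). Up to a constant independent of the plan, the expected QoE of slot $t$ is
$$\tau\gamma\,\mathbb E\Big[\sum_i\big(\phi_i(L_{t,i})-\phi_i(L_{t-1,i})\big)-\tfrac15D_t\Big].$$
The $\phi_i$ terms telescope, and $\sum_i\phi_i(L_{T,i})\in[0,36n]$. It remains to exhibit a plan with no defects.

Let the $x$-groups always guess $\kappa$. Keep the bits at a solution of (3), starve no group, and boost exactly the groups that request it. This can be maintained after every mode:

- After Echo-1 or Echo-3, the current bits meet all requests.
- After Echo-5, the requests come from the currently boosted groups, of which there are at most $3n$.
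- After Test, exactly $3n$ groups request a boost, by Lemma 2.
- After Draw, the requested word is a codeword, so it extends to a solution. □

**Lemma 4.** *Under $P_0$, every learner and every $t\ge1$ satisfy $\mathbb E[D_{t+1}+D_{t+2}]\ge\sqrt{\delta'n}/3000$.*

*Proof.* By Lemma 1(b), with probability at least $1/10$, slot $t$ is a Draw whose requested word $x^\circ$ is at distance at least $\delta'n$ from $\Gamma$. Condition on such a history and on the next action, whose bits we call $b$. Then $D_{t+1}\ge e:=\mathrm{dist}(x(b),x^\circ)$. By (4), $e+\mathrm{viol}(b)\ge\delta'n$.

Slot $t+1$ is a Test with probability $1/5$. In that case (5) gives $D_{t+2}\ge(Z-3n)^+$, whatever action follows. By Lemma 2, the conditional expectation of $D_{t+1}+D_{t+2}$ is at least
$$e+\frac{\sqrt{\mathrm{viol}(b)}}{300}\ge\frac{\sqrt{e+\mathrm{viol}(b)}}{300}\ge\frac{\sqrt{\delta'n}}{300}.\qquad\square$$

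**Theorem 1.** *There are $c>0$ and $K_0$, depending only on $\alpha,\beta,\gamma$, with the following property. If $R\ge4$ and $T\ge K\ge K_0$, then for every learner there is a law $P$ under which*
$$\mathrm{Regret}\ge c\sqrt K\,\min\{T,R^{cK}\}.$$

*Proof.* Let $T'=\min\{T,\rho^{d-1}\}$. Consider the transcript of actions and observations in the first $T'$ slots. It determines $D=\sum_{t\le T'}D_t$.

If an action's guesses do not hit $\kappa$, the codeword coordinates that it reads correspond to independent rows of $G$. They are therefore independent fair bits, and the observation has the same law under $P_\kappa$ as under $P_0$. Thus a transcript in which no action hits $\kappa$ has the same probability under both laws.

By Lemma 1(a), any fixed transcript hits at most a fraction $T'\rho^{-d}\le1/2$ of all $\kappa$. Since $D\ge0$, summing over transcripts and applying Lemma 4 gives
$$\rho^{-n'}\sum_\kappa\mathbb E_\kappa D\ \ge\ \tfrac12\mathbb E_0D\ \ge\ \frac{(T'-2)\sqrt{\delta'n}}{12000}.$$
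By Lemma 3, some $P_\kappa$ has
$$\mathrm{Regret}\ge\tau\gamma\Big(\frac{(T'-2)\sqrt{\delta'n}}{60000}-36n\Big).$$
Both $n$ and $d$ are $\Theta(K)$. For large $K$ we have $T'\ge K$, so this is $\Omega(\sqrt K\,T')$. Finally, $\rho^{d-1}\ge R^{(d-1)/3}$. □

On these instances, any predetermined sequence fails half of the Draw requests in expectation. By Lemma 3, it loses $\Omega(K)$ per slot over long horizons. The open-loop benchmark can thus be far below the performance that the next section achieves.

## V. A Matching Algorithm

### A. Problem Transformation

Divide time into episodes of $N$ slots. Round qualities and latencies down to $\Sigma=\{0,1/N,\ldots,1\}$, and treat the quality vector preceding each episode as $0$. Together these changes alter an episode's QoE by at most $2N$.

For a one-episode plan $a$, let $U_i(a)$ be the expected QoE of group $i$ after these changes. Let $U=\sum_iU_i$ and $U^*=\sup_aU(a)$. We add a barrier that rewards spare cores:
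$$\Phi(a)=U(a)+B\,\mathbb E\sum_{h=1}^N\ln z_h,\qquad z_h=1+C-\sum_is(a_{h,i}),\qquad B=4\sqrt K.$$
Call a slot's QoE plus its barrier term the *augmented reward*. Its sum over any part of an episode is at most $W=N(N+B\ln(C+1))$ in absolute value.

A plan $a'$ is a *neighbor* of $a$ if, on every scenario sequence, $a'_h$ and $a_h$ differ in at most one group for each $h$. The plan $a$ is *locally optimal* if every neighbor satisfies $\Phi(a')\le\Phi(a)+1$.

**Lemma 5.** *A locally optimal plan $a$ satisfies $U(a)\ge U^*-14N\sqrt K$.*

*Proof.* Fix any plan $a^*$, run on the same scenarios. Write $s_{hi}$ and $s^*_{hi}$ for the core counts of the two plans. Define the price $\lambda_h=B/z_h$ from $a$. Call slot $h$ *bad* if $\lambda_hs_{hi}>4$ for some $i$, and *good* otherwise.

Consider the neighbor that, in each bad slot, moves one such group to configuration $0$. Each move loses at most $1$ in QoE. It gains at least $B\ln(1+4/B)\ge4\ln2>2$ in the barrier. By local optimality, the expected number of bad slots is at most $1$.

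For each $i$, define a neighbor $a^{(i)}$ that changes only group $i$, and only in good slots. There the group takes $a^*_{h,i}$ if $\lambda_hs^*_{hi}\le1$, and configuration $0$ otherwise. Its new core count satisfies $s'_{hi}\le z_h/B<z_h$, so the action is feasible by integrality. Moreover,
$$\lambda_hs'_{hi}+\mathbf 1\{\lambda_hs^*_{hi}>1\}\le\lambda_hs^*_{hi}.\tag{8}$$

Group $i$ departs from $a^*$ only in bad slots and in slots where this indicator is one. Each departure costs at most $1$, so
$$U_i(a^{(i)})\ge U_i(a^*)-1-\mathbb E\sum_{h\text{ good}}\mathbf 1\{\lambda_hs^*_{hi}>1\}.\tag{9}$$

In a good slot, $u=(s_{hi}-s'_{hi})/z_h$ lies in $[-1/B,4/B]\subseteq[-1/4,1]$. The barrier therefore changes by
$$B\ln(1+u)\ge Bu-Bu^2\ge\lambda_h(s_{hi}-s'_{hi})-\frac{16}B\mathbf 1\{s_{hi}+s^*_{hi}>0\}.\tag{10}$$
Local optimality and (8)–(10) give
$$1\ge U_i(a^*)-U_i(a)-1+\mathbb E\sum_{h\text{ good}}\Big[\lambda_h(s_{hi}-s^*_{hi})-\frac{16}B\mathbf 1\{s_{hi}+s^*_{hi}>0\}\Big].$$

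Sum over $i$. Feasibility of $a^*$ gives $\lambda_h\sum_i(s_{hi}-s^*_{hi})\ge-\lambda_hz_h=-B$. In each slot, at most $\min\{N,2C\}\le2K$ of the indicators are nonzero. Hence
$$U(a^*)-U(a)\le2N+N(B+32K/B)\le14N\sqrt K.\qquad\square$$

### B. Learning to Compete with Every Neighbor

A neighbor may depend on entries that the learner never observes. Nevertheless, its states and actions are covered by small random perturbations of the current policy.

**Lemma 6.** *Given a policy $\pi$ and $\zeta\in(0,1)$, a learner can use $\mathrm{poly}(N,M,\ln(1/\zeta))$ episodes to find a policy $\pi'$ such that, with probability at least $1-\zeta$, every neighbor $a'$ of $\pi$ satisfies $\Phi(\pi')\ge\Phi(a')-\frac12$.*

*Proof.* Let $\mathcal N(b)$ be the set of feasible actions differing from the action $b$ in at most one group. For $q\in\Sigma^N$, let $\mathcal L_h(q)$ be the union of $\mathcal N(\pi_h(\tilde q))$ over all $\tilde q\in\Sigma^N$ differing from $q$ in at most one coordinate. Then $|\mathcal N(b)|\le NM$ and $|\mathcal L_h(q)|\le2N^3M$.

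*1) Sampling.* We construct $\pi'_h$ for $h=N,\ldots,1$. A *probe* for slot $h$ is the following episode.

- Follow $\pi$ through slot $h-2$. In slot $h-1$, play a uniform member of $\mathcal N(\pi_{h-1}(q_{h-2}))$.
- Call the resulting quality vector $q$, and its law $\nu_h$. For $h=1$, skip the first step and take $q=0$.
- Play a uniform $b\in\mathcal L_h(q)$, and then follow $\pi'_{h+1},\ldots,\pi'_N$.
- Record $q$, $b$ and the augmented reward $Y$ of slots $h,\ldots,N$.

Here $Y=F_h(q,b;\boldsymbol\omega)$ for a known function $F_h$, where $\boldsymbol\omega$ lists the rounded scenarios of those slots. Put $f_h(q,b)=\mathbb EF_h(q,b;\boldsymbol\omega)$.

*2) Regression.* Let $\xi=1/(8N^5M^2)$. Let $\mathcal G$ be the class of all functions $\frac1k\sum_{r=1}^kF_h(\cdot,\cdot;\boldsymbol\omega^{(r)})$, where the $\boldsymbol\omega^{(r)}$ range over rounded scenario sequences. This class is known, and $\ln|\mathcal G|\le2kN^2M\ln(N+1)$.

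There are at most $((N+1)M)^N$ pairs $(q,b)$. Draw the $k$ sequences from their true law, with $k=O(W^2\xi^{-2}N\ln((N+1)M))$. Hoeffding's inequality and a union bound show that some member of $\mathcal G$ is uniformly within $\xi/2$ of $f_h$.

Collect $O(W^4\xi^{-4}\ln(2N|\mathcal G|/\zeta))$ probes, and let $\hat f_h$ minimize the empirical squared error over $\mathcal G$. With probability at least $1-\zeta/N$, every member's empirical error is within $\xi^2/4$ of its mean. Since $f_h$ is the conditional mean of $Y$, this gives $\mathbb E(\hat f_h-f_h)^2\le\xi^2/4+\xi^2/2$. Thus, under the probe distribution,
$$\mathbb E|\hat f_h(q,b)-f_h(q,b)|\le\xi.\tag{11}$$
Let $\pi'_h(q)$ maximize $\hat f_h(q,\cdot)$ over $\mathcal L_h(q)$. With probability at least $1-\zeta$, (11) holds for all $h$. Assume that it does.

*3) Coverage.* Run $\pi$ and a neighbor $a'$ on the same scenarios. Denote their actions and quality vectors by $(a_h,q_h)$ and $(a'_h,q'_h)$. The vectors $q_{h-1}$ and $q'_{h-1}$ differ in at most one coordinate, so $a'_h\in\mathcal L_h(q'_{h-1})$.

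Let $p(\cdot\mid b)$ be the law of the quality vector under action $b$. Each action is independent of its own slot's scenario. Hence for $h\ge2$,
$$\Pr(q'_{h-1}=q)\le\sum_b\Pr\big(b\in\mathcal N(a_{h-1})\big)\,p(q\mid b)\le NM\,\nu_h(q).\tag{12}$$
The bound $NM\,\nu_h(q)$ is trivial for $h=1$.

*4) Comparison.* Put $V_h(q)=f_h(q,\pi'_h(q))$ and $V_{N+1}=0$. Given the past and $a'_h$, the augmented reward of slot $h$ plus $V_{h+1}(q'_h)$ has mean $f_h(q'_{h-1},a'_h)$. Telescoping gives
$$\Phi(a')-\Phi(\pi')=\sum_{h=1}^N\mathbb E\big[f_h(q'_{h-1},a'_h)-V_h(q'_{h-1})\big].$$
By the choice of $\pi'_h$, the bracket is at most $2\max_{b\in\mathcal L_h(q)}|\hat f_h(q,b)-f_h(q,b)|$ at $q=q'_{h-1}$. Bound the maximum by the sum, and apply (12) and (11). The total is at most $N\cdot2\cdot2N^3M\cdot NM\cdot\xi=\frac12$. □

### C. Algorithm Workflow and Guarantee

**Algorithm 1: Barrier Local Search**

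1. Let $\pi^0$ always use configuration $0$, and set $J=\lceil4W\rceil$.
2. For $r=1,\ldots,J$, obtain $\pi^r$ from $\pi^{r-1}$ by Lemma 6, with $\zeta=1/(2NJ)$.
3. Run each $\pi^r$ for $O(W^2\ln(NJ))$ episodes, so that all the values $U(\pi^r)$ are estimated within $1$ with probability at least $1-1/(2N)$.
4. Use the policy with the largest estimate in all later episodes.

**Theorem 2.** *There is a polynomial $p$ such that Algorithm 1, which knows neither $P$ nor $T$, satisfies for all $N,R,C,T\ge1$ and every $P$*
$$\mathrm{Regret}\le21\sqrt K\,T+p(N,R,C).$$

*Proof.* All steps succeed with probability at least $1-1/N$. Suppose that they do. If $\pi^{r-1}$ is not locally optimal, Lemma 6 gives $\Phi(\pi^r)>\Phi(\pi^{r-1})+\frac12$. Since $|\Phi|\le W$, this cannot happen $J$ times in a row. Some iterate is therefore locally optimal. By Lemma 5, the selected policy has $U\ge U^*-14N\sqrt K-2$.

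Conditional on earlier episodes, the benchmark's actions in an episode form a plan. It thus earns at most $U^*+2N$ per episode in expectation, while the selected policy earns at least $U-2N$. The loss is at most $14\sqrt K+6$ per slot.

No slot contributes more than $N$ to the regret. Failure therefore adds at most $1$ per slot in expectation, and $14\sqrt K+7\le21\sqrt K$. Training and the last incomplete episode occupy polynomially many slots. □

**Corollary 1.** *Let $R\ge4$ and let $K$ be large.*

*(a) For $K+p(N,R,C)\le T\le R^{cK}$, the minimax regret is $\Theta(\sqrt K\,T)$.*

*(b) Let $C\ge N$, fix $\mu\in(0,\alpha/8]$, and consider the instances with $\mathrm{OPT}\ge\mu NT$. For $\epsilon=1-21/(\mu\sqrt N)$, Algorithm 1 satisfies $\epsilon\,\mathrm{OPT}-\mathrm{ALG}\le p(N,R,C)$. For $\epsilon\ge1-c/(2\sqrt N)$ and $N\le T\le R^{cN}$, every learner has such an instance with $\epsilon\,\mathrm{OPT}-\mathrm{ALG}\ge c\sqrt N\,T/2$.*

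*Proof.* Part (a) combines the two theorems. For (b), use $\epsilon\,\mathrm{OPT}-\mathrm{ALG}=\mathrm{Regret}-(1-\epsilon)\mathrm{OPT}$. The instances of Section IV satisfy $\alpha NT/8\le\mathrm{OPT}\le NT$ for large $T$, because every chunk after the first slot earns at least $\alpha/4$. □

## VI. Conclusion and Future Work

The smoothness penalty and the shared capacity in [1] together let correlations across groups hide a gain of order $\sqrt K$ per slot for exponentially long. When cores are released after each slot, they cannot hide a gain of larger order from a learner that trains for polynomially many slots.

Algorithm 1 uses exhaustive regression and a training period of high polynomial degree, so a computationally efficient learner with the same loss remains to be found. It is also open whether the upper bound survives when SR jobs hold their cores for several slots, and how much of the barrier remains when latency must decrease with the number of cores.
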